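# Spatial Expectile Regression Is Exact Only for Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mean square continuous random field on a domain of $\mathbb R^d$, $d\ge2$, whose finite-dimensional distributions have positive densities. Fix one level $\alpha\ne\frac12$. We prove that if the conditional $\alpha$-expectile at each site, given any finite set of observations, is affine in these observations, then the field is Gaussian. No stationarity, smoothness or parametric form is assumed. We also determine the fields for which kriging, shifted by a constant, is optimal under one given loss, in a class containing the expectile and Huber losses. They are the Gaussian fields if the loss is asymmetric, and the consistent elliptical fields if it is symmetric. The same holds for quantile losses under a regularity condition on conditional densities.

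**Keywords:** *Expectile regression; Kriging; Characterization of Gaussian fields; Elliptical distribution; Negative weights.*

**AMS Classification:** 60G15; 60G60; 62E10; 62M30

## 1. Introduction

Kriging predicts a random field at one site by an affine function of its values at finitely many others. For a Gaussian field, the error is independent of the observations. Adding a suitable constant to the kriging predictor therefore gives any conditional quantile or expectile, and kriging remains optimal under other symmetric losses (Sherman, 1958).

Quantile regression (Koenker and Bassett, 1978) and expectile regression (Newey and Powell, 1987) use affine predictors without a Gaussian assumption. Maume-Deschamps, Rullière and Usseglio-Carleve (2017, 2018) computed these predictors for consistent elliptical fields and found that they are again shifts of kriging. In their non-Gaussian examples, the predictors can be far from the true conditional values. This raises the question of whether spatial expectile regression is correctly specified for any non-Gaussian field, elliptical or not, even at one level.

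We show that it is not. For a continuous field with positive densities in dimension $d\ge2$, **affine conditional expectiles at a single level $\alpha\ne\frac12$ force the field to be Gaussian** (Theorem 5.2). The method also gives a converse to the optimality of kriging for a whole class of losses. The set of fields for which shifted kriging is optimal depends on the loss only through whether it is symmetric (Theorems 5.3 and 5.4).

Earlier characterizations mostly concern conditional moments. Vershik (1964), Hardin (1982) and Eaton (1986) obtain elliptical laws from linear conditional means, but they condition on arbitrary linear combinations of the variables. With point observations, Plucińska (1983) and later authors obtain Gaussian processes from linear conditional means together with constant conditional variances; see Bryc (1995), and also Szabłowski (1989) for differentiable processes. For other losses, the closest results that we know concern a signal observed in independent noise. Akyol et al. (2012) treat even powers of the error. Barnes et al. (2023) prove that, in Gaussian noise, only a Gaussian signal has a linear conditional median. In a different direction, Bevilacqua and Araya (2026) show that kriging is asymptotically efficient for many non-Gaussian fields. Our results concern exact optimality.

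The difficulty is that an expectile is not additive and that nothing is assumed about conditional moments. The main new step recovers the conditional mean from one non-linear loss. A negative prediction weight must change sign somewhere, and in dimension at least two it does so at infinitely many sites. Each of these sites yields a weighted conditional mean, and martingale convergence removes the weighting. We then show that negative weights always occur, and that they occur often enough to determine all conditional means.

Section 2 gives the definitions. Section 3 studies the weights of an exact expectile regression. Section 4 deduces the conditional means, and Section 5 contains the main theorems. Examples are given in Section 6, and three proofs are deferred to the Appendix.

## 2. Random fields and predictors

Throughout, $T$ is a connected open subset of $\mathbb R^d$ with $d\ge2$. Recall that $T$ stays connected when a countable set is removed. A *design* is a finite, possibly empty, set $A\subset T$. We write $A\cup s$ for $A\cup\{s\}$, $X_A=(X_a)_{a\in A}$ and $\mathcal F_A=\sigma(X_A)$. The following assumption is in force in Sections 2 to 5 and in the Appendix.

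**Assumption 1.** *The map $t\mapsto X_t$ is continuous from $T$ to $L^2$, and $X_A$ has a density for every non-empty design $A$.*

Subtracting the mean changes none of our statements, so we take $X$ centered. Let $H_A$ be the span of $X_A$, let $H=\bigcup_AH_A$, and let $P_A$ be the orthogonal projection of $L^2$ onto $H_A$. The variables $X_t$ and the constant $1$ are linearly independent, and every non-zero element of $H$ has a density.

The kriging predictor is $P_AX_t$. A *shifted kriging predictor* is $P_AX_t+c$, where the real number $c$ may depend on $t$ and $A$.

**Definition 2.1.** *The field $X$ is consistent elliptical if it has the finite-dimensional distributions of $\sqrt V\,G$, where $G$ is a centered Gaussian field and $V>0$ is a random variable independent of $G$.*

This is the class of Kano (1994) used by Maume-Deschamps et al. (2018). We will recognize it through the following result.

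**Theorem 2.1** (Schoenberg, 1938)**.** *If $y\mapsto\phi(|y|^2)$ is a characteristic function on $\mathbb R^n$ for every $n$, then $\phi(u)=\mathbb E[e^{-uV/2}]$ for some random variable $V\ge0$.*

**Definition 2.2.** *A loss $\mathcal S(y)=\int_0^y\psi$ is admissible if*

- *$\psi$ is non-decreasing, Lipschitz, and continuously differentiable outside a finite set;*
- *$\psi(0)=0$, and for some $\delta>0$ we have $\psi'\ge\delta$ wherever $\psi'$ exists in $(-\delta,\delta)$.*

Examples are the quadratic loss, the Huber loss and its asymmetric versions. A predictor $Z\in L^2(\mathcal F_A)$ of $X_t$ is *optimal* if it minimizes $\mathbb E[\mathcal S(X_t-Z)]$ over all of $L^2(\mathcal F_A)$. By convexity, this is equivalent to

$$\mathbb E[\psi(X_t-Z)\mid\mathcal F_A]=0.\tag{2.1}$$

The expectile loss of level $\alpha\in(0,1)$ is the admissible loss given by

$$\psi(y)=\alpha y\,\mathbb 1_{\{y\ge0\}}+(1-\alpha)y\,\mathbb 1_{\{y<0\}}.\tag{2.2}$$

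Its unique optimal predictor is the conditional expectile $e_\alpha(X_t|X_A)$. The *expectile regression predictor* $\hat e_\alpha(X_t|X_A)$ minimizes the same risk among affine functions of $X_A$. The two coincide if and only if $e_\alpha(X_t|X_A)$ is affine. When this holds for all $t$ and $A$, we say that expectile regression is *exact* at level $\alpha$.

The quantile loss, given by $\psi(y)=\alpha-\mathbb 1_{\{y<0\}}$, is not admissible. For $t\notin A$, its optimal predictors are still characterized by (2.1).

The next assumption is used only where stated. It holds whenever the densities in Assumption 1 are positive.

**Assumption 2.** *No non-zero element of $H$ is almost surely bounded from below by a constant.*

## 3. Expectile regression weights

### 3.1. Recursive weights

Consider real weights $\lambda_a^A(t)$, defined for all designs $A$, $a\in A$ and $t\in T$, with $\lambda_a^A(t)=\mathbb 1_{\{t=a\}}$ when $t\in A$. Put

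$$r_t^A=X_t-\sum_{a\in A}\lambda_a^A(t)X_a,\qquad b^A(t,s)=\lambda_s^{A\cup s}(t)\quad(s\notin A).$$

Thus $b^A(t,s)$ is the weight given to a new observation at $s$. We have $b^A(s,s)=1$, and $b^A(t,s)=0$ for $t\in A$.

**Definition 3.1.** *The weights are recursive if they have the following properties.*

- **(W1)** *They are jointly continuous in $t$ and in the points of $A$, as long as the points of $A$ remain distinct.*
- **(W2)** *$r_t^{A\cup s}=r_t^A-b^A(t,s)\,r_s^A$ for $s\notin A$ and $t\in T$.*
- **(W3)** *For $s,t\notin A$, the numbers $b^A(t,s)$ and $b^A(s,t)$ are both positive, both negative or both zero.*

Kriging weights are recursive, with $b^A(t,s)=\langle r_t^A,r_s^A\rangle/\|r_s^A\|^2$.

**Lemma 3.1.** *For recursive weights and $u\in A\subset A'$,*

$$\lambda_u^A(t)=\sum_{a\in A'}\lambda_a^{A'}(t)\,\lambda_u^A(a).\tag{3.1}$$

*In particular, for distinct $s,u\notin A$,*

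$$b^A(t,s)=b^{A\cup u}(t,s)+b^{A\cup s}(t,u)\,b^A(u,s).\tag{3.2}$$

*Proof.* By (W2) and induction on $A'$, the difference $r_t^A-r_t^{A'}$ is a linear combination of the $r_a^A$, $a\in A'\setminus A$. Comparing the coefficients of these $X_a$ gives

$$r_t^A-r_t^{A'}=\sum_{a\in A'\setminus A}\lambda_a^{A'}(t)\,r_a^A.$$

Comparing the coefficients of $X_u$ then gives (3.1). Equation (3.2) is the case of the designs $A\cup s\subset A\cup s\cup u$. □

Expectile regression is not an orthogonal projection, so its weights need not be recursive in general. They become so under exactness. The proof uses the inequality behind the dual representation of expectiles (Bellini et al., 2014).

**Proposition 3.2.** *Under Assumption 2, if expectile regression is exact at a level $\alpha\neq\frac12$, then its weights are recursive.*

*Proof.* Replacing $X$ by $-X$ and $\alpha$ by $1-\alpha$ if necessary, we assume $\alpha>\frac12$. Write

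$$R_t^A=X_t-\hat e_\alpha(X_t|X_A)=r_t^A-c_t^A.$$

The risk of an affine predictor is jointly continuous in the sites and the coefficients. It is strictly convex in the coefficients. It is also coercive in them, locally uniformly in the sites, since the covariance matrix of $X_A$ is continuous and invertible. Its minimizer is therefore continuous, which is (W1).

Fix $s\notin A$, and put $R=R_t^A$, $R'=R_t^{A\cup s}$ and $b=b^A(t,s)$. By exactness and (2.1),

$$\mathbb E[\psi(R)-\psi(R')\mid\mathcal F_A]=0.\tag{3.3}$$

If $b=0$, then $R-R'$ is $\mathcal F_A$-measurable. Hence $\mathbb E[(\psi(R)-\psi(R'))(R-R')]=0$, so $R=R'$ and (W2) holds.

If $b\ne0$, we can write

$$R-R'=bW,\qquad W=R_s^A+m,$$

where $m$ is an affine function of $X_A$. By (2.2), $\psi(R)-\psi(R')=w\,bW$ for a random variable $w\in[1-\alpha,\alpha]$. So (3.3) reads $\mathbb E[wW|\mathcal F_A]=0$. Since $wW\le\psi(W)$, we get

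$$\mathbb E[\psi(R_s^A+m)\mid\mathcal F_A]\ \ge\ 0=\mathbb E[\psi(R_s^A)\mid\mathcal F_A].$$

As $\psi$ is strictly increasing, $m\ge0$ almost surely. By Assumption 2, $m$ is constant. Taking linear parts in $R-R'=bW$ gives (W2).

For (W3), let $t\notin A\cup s$. Since $R_s^A$ is $\mathcal F_{A\cup s}$-measurable,

$$\mathbb E[\psi(R_t^A)\psi(R_s^A)]=\mathbb E[(\psi(R)-\psi(R'))\,\psi(R_s^A)].$$

This vanishes if $b=0$. Otherwise, because $\mathbb E[wW]=0$, it equals

$$b\,\mathbb E\big[wW\big(\psi(W-m)-\psi(-m)\big)\big],$$

and the last expectation is positive. So $b^A(t,s)$ has the sign of $\mathbb E[\psi(R_t^A)\psi(R_s^A)]$, which is symmetric in $s$ and $t$. □

### 3.2. Negative weights

**Definition 3.2.** *A design $A$ has a negative weight if $b^A(t,s)<0$ for some $s,t\notin A$.*

On the line, all kriging weights of Brownian motion are non-negative. In higher dimension this cannot happen for any recursive weights.

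**Proposition 3.3.** *For recursive weights, every design is contained in a design that has a negative weight.*

The proof is given in Section 8.1.

## 4. Conditional means

In Lemmas 4.1 and 4.2 and Proposition 4.3, we fix an admissible loss and recursive weights. We assume that there are constants $c_t^A$ such that

$$\mathbb E[\psi(R_t^A)\mid\mathcal F_A]=0,\qquad R_t^A=r_t^A-c_t^A,\tag{4.1}$$

for all $A$ and $t\notin A$. The next lemma is the main step.

**Lemma 4.1** (Change of sign)**.** *Let $s\notin A$. If $b^A(t,s)<0$ for some $t$, then $\mathbb E[r_s^A|\mathcal F_A]=0$.*

*Proof.* Put $r=r_s^A$.

*Step 1: infinitely many sites with weight zero.* Let $O=\{t:b^A(t,s)<0\}$, and let $N$ be its boundary in $T\setminus A$. The set $O$ is open and non-empty, $b^A(\cdot,s)$ vanishes on $N$, and $s\notin O\cup N$. Thus $T\setminus(A\cup N)$ is disconnected, so $N$ is uncountable. Choose distinct points $t_1,t_2,\ldots\in N$ that converge in $T$, and put $A_n=A\cup\{t_1,\dots,t_n\}$. We claim that

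$$b^{A_n}(\cdot,s)=b^A(\cdot,s),\qquad r_s^{A_n}=r.\tag{4.2}$$

This is clear for $n=0$. If it holds for $n$, then $b^{A_n}(t_{n+1},s)=0$. The first identity for $n+1$ follows from (3.2), and the second from (W3) and (W2).

Let $R_n=R_{t_{n+1}}^{A_n}$. By optimality,

$$\mathbb E[\mathcal S(R_n)]\le\mathbb E[\mathcal S(X_{t_{n+1}}-X_{t_n})]\to0,$$

so $R_n\to0$ in probability.

*Step 2: a weighted conditional mean.* Fix $n$ large enough that $\mathbb P(|R_n|<\delta)>0$. Let $t\to t_{n+1}$ within $O$, and put $R=R_t^{A_n}$ and $R'=R_t^{A_n\cup s}$. By (W2) and (4.2),

$$R-R'=b^A(t,s)\,(r+m_t)\tag{4.3}$$

for a real number $m_t$. Here $b^A(t,s)$ is non-zero and tends to $0$.

The linear parts of $R$ and $R'$ both tend to that of $R_n$ in $L^2$. Since $\mathbb P(|R_n|<\delta)>0$, the non-increasing function $c\mapsto\mathbb E[\psi(R_n-c)]$ is positive for $c<0$ and negative for $c>0$. As $\mathbb E[\psi(R)]=\mathbb E[\psi(R')]=0$, the constant terms converge as well. Thus $R,R'\to R_n$ in $L^2$.

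Let $\Lambda$ be the Lipschitz constant of $\psi$, and set

$$w_t=\frac{\psi(R)-\psi(R')}{R-R'}\in[0,\Lambda].$$

Equations (4.1) and (4.3) give $\mathbb E[w_t(r+m_t)|\mathcal F_{A_n}]=0$. Since $R_n$ has a density, $w_t\to w_n:=\psi'(R_n)$ in probability. Moreover $\mathbb E[w_n]>0$, so $m_t=-\mathbb E[w_tr]/\mathbb E[w_t]$ tends to a real number $m_n$. Therefore

$$\mathbb E[w_n(r+m_n)\mid\mathcal F_{A_n}]=0.\tag{4.4}$$

*Step 3: removing the weighting.* The martingale $M_n=\mathbb E[r|\mathcal F_{A_n}]$ converges in $L^1$ to some $M_\infty$. The variable $w_n$ is $\mathcal F_{A_{n+1}}$-measurable, so $r$ may be replaced by $M_{n+1}$ in (4.4). It follows that

$$\mathbb E[w_n|\mathcal F_{A_n}]\;|M_n+m_n|\le\Lambda\,\mathbb E\big[|M_{n+1}-M_n|\ \big|\ \mathcal F_{A_n}\big].$$

The right side tends to $0$ in $L^1$. Also,

$$\mathbb E[w_n|\mathcal F_{A_n}]\ge\delta\,\mathbb P(|R_n|<\delta\mid\mathcal F_{A_n}),$$

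and this lower bound tends to $\delta$ in probability. Hence $M_n+m_n\to0$ in probability. The $m_n$ are deterministic, so $M_\infty$ is constant and equals $\mathbb E[r]=0$. Thus $M_0=0$. □

The conclusion extends from the site $s$ to all sites.

**Lemma 4.2.** *If $A$ has a negative weight, then $\mathbb E[X_t|\mathcal F_A]=P_AX_t$ for all $t\in T$.*

*Proof.* It suffices to show that $\mathbb E[r_t^A|\mathcal F_A]=0$ for all $t$. Suppose not. Then there is a bounded $\mathcal F_A$-measurable $g$ such that

$$U=\{u\notin A:\mathbb E[g\,r_u^A]\ne0\}$$

is non-empty. For $A'\supset A$ and $v\notin A'$, Lemma 4.1 gives

$$\mathbb E[g\,r_v^{A'}]\ne0\quad\Longrightarrow\quad b^{A'}(\cdot,v)\ge0.\tag{4.5}$$

Let $U'=\{s\notin A: b^A(s,u)>0\text{ for some }u\in U\}$. This is an open set containing $U$. We claim that for $s\in U'$ and $t\notin A$,

$$b^A(t,s)\ge0,\qquad\text{and}\qquad b^A(t,s)>0\ \Longrightarrow\ t\in U'.\tag{4.6}$$

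For $s\in U$, this follows from (4.5). For $s\in U'\setminus U$, choose $u\in U$ with $b^A(s,u)>0$. Then $b^A(u,s)>0$ by (W3). By (W2),

$$\mathbb E[g\,r_s^{A\cup u}]=-b^A(s,u)\,\mathbb E[g\,r_u^A]\ne0,\qquad\mathbb E[g\,r_u^{A\cup s}]=\mathbb E[g\,r_u^A]\ne0.$$

So $x=b^{A\cup u}(t,s)$ and $y=b^{A\cup s}(t,u)$ are non-negative by (4.5). Equation (3.2) gives

$$b^A(t,s)=x+y\,b^A(u,s),\qquad b^A(t,u)=y+x\,b^A(s,u).$$

Both numbers are non-negative, and if the first is positive, so is the second. This proves (4.6).

If $s_k\in U'$ and $s_k\to t\in T\setminus A$, then $b^A(t,s_k)\to1$, so $t\in U'$. Thus $U'$ is open and closed in the connected set $T\setminus A$, and equals it. By (4.6), $A$ has no negative weight, a contradiction. □

**Proposition 4.3** (Linear conditional means)**.** *Under (4.1), $\mathbb E[X_t|\mathcal F_B]=P_BX_t$ for every design $B$ and every $t$.*

*Proof.* By Proposition 3.3, some $A\supset B$ has a negative weight. By (W1), we can move the points of $A\setminus B$ slightly to obtain a design $A'$ that also has a negative weight, with $A\cap A'=B$.

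Let $g\in L^2(\mathcal F_B)$. For all $Y\in H$, Lemma 4.2 gives

$$\mathbb E[gY]=\mathbb E[g\,P_AY]=\langle P_Ag,Y\rangle,$$

and the same holds for $A'$. Hence $P_Ag=P_{A'}g$, and this variable lies in $H_A\cap H_{A'}=H_B$. Taking $Y=X_t-P_BX_t$ gives $\mathbb E[gY]=0$. □

The last result of this section no longer involves the loss.

**Proposition 4.4.** *If $\mathbb E[X_t|\mathcal F_A]=P_AX_t$ for all $t$ and $A$, then $X$ is consistent elliptical.*

The proof is given in Section 8.2.

## 5. Exact predictors

We first treat elliptical fields.

**Lemma 5.1.** *Let $X$ be consistent elliptical, and let $\mathcal S$ be an admissible loss or a quantile loss.*

*(i) If $X$ is Gaussian or $\mathcal S$ is even, then a shifted kriging predictor is optimal for all $t$ and $A$.*

*(ii) If, for some site $a$ and all $t\neq a$, a shifted kriging predictor of $X_t$ from $X_a$ is optimal, then $X$ is Gaussian or $\mathcal S$ is even.*

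*Proof.* Let $\xi$ be standard normal, and put $\gamma(\tau,c)=\mathbb E[\psi(\tau\xi-c)]$ for $\tau>0$. This function is continuous and strictly decreasing in $c$, and it has a unique zero $c_0(\tau)$. Since $\psi(y)$ has the sign of $y$ for $y\neq0$, we have $c_0(\tau)\to0$ as $\tau\to0$.

(i) Let $t\notin A$. For a Gaussian field, the kriging error is independent of $\mathcal F_A$, and (2.1) holds with the shift $c_0(\|X_t-P_AX_t\|)$. For an elliptical field, the error is conditionally symmetric. So (2.1) holds with the shift $0$ when $\mathcal S$ is even.

(ii) Normalize $\mathbb E[V]=1$, and let $\sigma_t=\|X_t-P_{\{a\}}X_t\|$. The pair formed by $X_a$ and the kriging error has the law of $(\|X_a\|\sqrt V\xi',\sigma_t\sqrt V\xi)$, where $V,\xi,\xi'$ are independent and $\xi'$ is standard normal. Let $c_t$ be the optimal shift. Testing (2.1) against $e^{i\theta X_a}$ gives

$$\mathbb E\big[\gamma(\sigma_t\sqrt V,c_t)\,e^{-\theta^2\|X_a\|^2V/2}\big]=0,\qquad\theta\in\mathbb R.$$

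By uniqueness of Laplace transforms and continuity of $\gamma$, we have $c_0(\sigma_t\sqrt v)=c_t$ for every $v>0$ in the support of $V$.

If $X$ is not Gaussian, this support contains two points $0<v<v'$. By continuity, $\sigma_t$ takes all sufficiently small positive values. Hence $c_0(\tau)=c_0(\tau\sqrt{v/v'})$ for all small $\tau$, and iteration gives $c_0(\tau)=0$. Thus

$$\int_0^\infty\big(\psi(y)+\psi(-y)\big)e^{-y^2/(2\tau^2)}\,dy=0$$

for all small $\tau$. By uniqueness of Laplace transforms again, $\psi$ is odd almost everywhere, so $\mathcal S$ is even. □

### 5.1. Expectiles

**Theorem 5.2** (Exact expectile regression)**.** *Let $X$ satisfy Assumptions 1 and 2, and fix $\alpha\in(0,1)$ with $\alpha\ne\frac12$. The following are equivalent.*

*(i) For every design $A$ and every site $t$, the conditional expectile $e_\alpha(X_t|X_A)$ is an affine function of $X_A$.*

*(ii) The field $X$ is Gaussian.*

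*Proof.* Lemma 5.1(i) shows that (ii) implies (i). Assume (i). The expectile regression weights satisfy (4.1), and they are recursive by Proposition 3.2. By Propositions 4.3 and 4.4, $X$ is consistent elliptical.

Fix $a\neq t$ and put $Y=X_t-P_{\{a\}}X_t$. By (i), the conditional expectile of $Y$ given $X_a$ has the form $\beta X_a+c$. The pairs $(X_a,Y)$ and $(-X_a,Y)$ have the same law, so $\beta=0$. Thus a shifted kriging predictor of $X_t$ from $X_a$ is optimal. The loss is not even, so $X$ is Gaussian by Lemma 5.1(ii). □

**Remark 1.** For a non-Gaussian field, the failure is not confined to exceptional designs. It means that $\mathbb E[\psi(R_t^A)h(X_A)]\ne0$ for some $t$, some $A$ and some bounded continuous $h$. The continuity of the coefficients in Proposition 3.2 did not use exactness. The failure therefore persists on an open set of configurations of sites.

### 5.2. General losses

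When the predictor has the form found by Maume-Deschamps et al. (2018), Assumption 2 is unnecessary and the loss may be any admissible one.

**Theorem 5.3** (Optimality of shifted kriging)**.** *Let $X$ satisfy Assumption 1, and let $\mathcal S$ be an admissible loss. The following are equivalent.*

*(i) For every design $A$ and every site $t$, some shifted kriging predictor is optimal for $\mathcal S$.*

*(ii) Either $X$ is Gaussian, or $\mathcal S$ is even and $X$ is consistent elliptical.*

*Proof.* Kriging weights are recursive, and (i) says that they satisfy (4.1). Propositions 4.3 and 4.4 and Lemma 5.1(ii) give (ii). The converse is Lemma 5.1(i). □

In particular, optimality under one asymmetric admissible loss implies optimality under all admissible losses. Optimality under one even admissible loss implies it under all even ones.

### 5.3. Quantiles

For the quantile loss we need a uniform version of the density conditions that are usual in quantile regression. For $t\notin A$, consider the standardized kriging error

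$$z_t^A=\frac{X_t-P_AX_t}{\|X_t-P_AX_t\|}.$$

Let $f_t^A$ and $q_t^A$ be its conditional density and its conditional $\alpha$-quantile given $\mathcal F_A$.

**Assumption 3.** *Each $f_t^A$ is Lipschitz, with a random constant $L_t^A$ such that $\sup_{t,A}\mathbb E[(L_t^A)^2]<\infty$. The variables $1/f_t^A(q_t^A)$ are almost surely finite and form a tight family.*

**Theorem 5.4** (Exact quantile prediction)**.** *Let $\alpha\in(0,1)$, and let $X$ satisfy Assumptions 1 and 3. The conditional $\alpha$-quantile of $X_t$ given $X_A$ is a shifted kriging predictor for all $t$ and $A$ if and only if either $X$ is Gaussian, or $\alpha=\frac12$ and $X$ is consistent elliptical.*

The proof is given in Section 8.3. Under these assumptions, a one-sided $95\%$ prediction bound $P_AX_t+c$ can have exact conditional coverage for all sites and designs only if the field is Gaussian.

## 6. Examples

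**6.1. Common non-Gaussian models.** Let $G$ and $G'$ be independent stationary Gaussian fields with continuous, strictly positive definite covariances. Assumptions 1 and 2 hold for each of the following fields when it has finite variance:

- the fields $\sqrt V\,G$, including the Student, Laplace and Slash fields;
- the skew-Gaussian field $G+|G'|$;
- the fields $F(G)$, where $F$ is an increasing diffeomorphism of $\mathbb R$.

Unless such a field is Gaussian, expectile regression is not exact at any level $\alpha\ne\frac12$. Log-Gaussian fields violate Assumption 2, but Theorem 5.3 covers them.

Assumption 3 holds for Student fields with finite variance. It also holds for $X=G+Y$, where $Y$ is any field independent of $G$ whose covariance is at most a multiple of that of $G$ in the positive semidefinite order. In both cases $f_t^A$ is a mixture of normal densities. Their variance is $V$, with $\mathbb E[V^{-2}]<\infty$, in the first case, and is uniformly bounded below in the second. Differentiating the mixture bounds $L_t^A$, and Jensen's inequality applied to $-\log f_t^A(q_t^A)$ gives the tightness.

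**6.2. Designs of bounded size do not suffice.** For every $k\ge2$, Föllmer et al. (2000) construct a process $W$ on $[0,1]$ that is not Brownian motion but has its $k$-dimensional distributions. On $T=(0,1)^2$, put $X_{(x,y)}=W_x+G_{(x,y)}$, with $G$ as above and independent of $W$. This field satisfies Assumptions 1 and 2 and is not Gaussian. Yet all its conditional expectiles given at most $k-1$ observations are affine.

**6.3. The gamma process.** Let $X$ be a gamma process on $(0,\infty)$, with $X_0=0$. If $u<t<v$ are the neighbors of $t$ in $A\cup0$, then $X_t=X_u+\beta(X_v-X_u)$, where $\beta$ is a beta variable independent of $\mathcal F_A$. Hence

$$e_\alpha(X_t|X_A)=X_u+e_\alpha(\beta)(X_v-X_u).$$

Beyond the last observation $u$, the conditional expectile is $X_u$ plus a constant. So expectile regression is exact at every level. The condition $d\ge2$ and Assumption 2 therefore cannot both be removed from Theorem 5.2. The case $\alpha=\frac12$ also shows that Theorem 5.3 fails for $d=1$.

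## 7. Conclusion

The failure of spatial expectile regression observed for non-Gaussian elliptical fields is general. In dimension at least two, among continuous fields with positive densities, one asymmetric expectile level characterizes the Gaussian law. Consistent elliptical fields are exactly the class for which kriging is optimal under any one even admissible loss.

Three questions are not settled here. We do not know whether Theorem 5.2 holds without Assumption 2, or whether it holds on the line under Assumption 2. We also do not know whether Theorem 5.4 extends to arbitrary affine predictors without Assumption 3.

## 8. Appendix

### 8.1. Proof of Proposition 3.3

We read non-negative weights as hitting distributions of a Markov chain, a point of view that goes back to Dynkin (1980) for kriging. The chain will produce a bounded planar martingale with too much quadratic variation.

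Suppose that no design containing $B$ has a negative weight. Then $\lambda_c^{B\cup C}(t)\ge0$ whenever $C$ is disjoint from $B$ and $c\in C$.

*Step 1: positive interpolation operators.* Fix $a\notin B$ and put $h=b^B(\cdot,a)$. Choose a closed two-dimensional disc $D\subset T\setminus B$, centered at $a$, on which $h>0$. For finite sets $C$ with $a\in C\subset D$, define

$$J_Cf(t)=\frac1{h(t)}\sum_{c\in C}\lambda_c^{B\cup C}(t)\,h(c)f(c),\qquad t\in D.$$

The operator $J_C$ is positive, and $J_Cf$ is continuous and agrees with $f$ on $C$. By (3.1),

$$J_C1=1,\qquad J_{C'}J_C=J_C\quad\text{for }C\subset C'.\tag{8.1}$$

Let $\mathcal G$ be the set of functions fixed by some $J_C$. By (8.1), it is a vector space that contains the constants and separates points.

If $f=J_Cf$ and $C\subset C'\subset C''$, then positivity and (8.1) give

$$J_{C'}|f|\ge J_{C''}|f|\ge|f|,$$

with equality on $C'$. By Dini's theorem for nets, $|f|$ is a uniform limit of elements of $\mathcal G$. The closure of $\mathcal G$ is thus a vector lattice. By the lattice form of the Stone–Weierstrass theorem, it contains every continuous function on $D$.

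We can therefore find $C_0$ and a map $\Phi:D\to\mathbb R^2$, fixed coordinatewise by $J_{C_0}$, whose uniform distance from the identity is less than half the radius of $D$. By Brouwer's theorem, $\Phi(D)$ contains a disc.

For $s,t\in D\setminus C_0$, put

$$p(t,s)=(J_{C_0\cup s}\mathbb 1_{\{s\}})(t).$$

By (W1), $p$ is continuous, and it equals $1$ on the diagonal. Cover $D\setminus C_0$ by countably many compact subsets $Q$ such that $p\ge\frac12$ on $Q\times Q$. For one of them, $\Phi(Q)$ has area $\mu>0$.

*Step 2: a Markov chain.* Given $\varepsilon>0$, take a maximal $\varepsilon$-separated subset of $\Phi(Q)$, and let $E\subset Q$ consist of one preimage of each of its points. Then $|E|\ge\mu/(\pi\varepsilon^2)$.

Define a Markov chain $(Y_k)$ on $C_0\cup E$, started in $E$ and absorbed in $C_0$. From $t\in E$, it jumps according to the probability measure $f\mapsto J_{(C_0\cup E)\setminus\{t\}}f(t)$. By (8.1), if $C_0\subset C\subset C_0\cup E$, every function fixed by $J_C$ is harmonic for this chain on $E\setminus C$.

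In particular $\Phi(Y_k)$ is a martingale, so

$$\sum_k\mathbb E|\Phi(Y_{k+1})-\Phi(Y_k)|^2\le K:=(\operatorname{diam}\Phi(D))^2.$$

Each jump within $E$ moves $\Phi$ by at least $\varepsilon$. The total number $\tau$ of visits to $E$ therefore satisfies

$$\mathbb E[\tau]\le1+K/\varepsilon^2.\tag{8.2}$$

So the chain is absorbed almost surely. By optional stopping, $p(t,s)$ is the probability of hitting $s$ from $t$, for $s,t\in E$.

*Step 3: counting returns.* Fix $\kappa\in(0,1)$. Choose $\eta>0$ such that $p(s,s')p(s',s)\ge1-\kappa$ for all $s,s'\in Q$ with $|s-s'|<\eta$. The points of $E$ with no other point of $E$ at distance less than $\eta$ are $\eta$-separated. Their number is at most a constant $n_\eta$ independent of $\varepsilon$.

Every other point of $E$ is hit with probability at least $\frac12$ and has return probability at least $1-\kappa$. Hence

$$\mathbb E[\tau]\ge\frac{|E|-n_\eta}{2\kappa}.$$

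Comparing with (8.2) and letting $\varepsilon\to0$ gives $\mu\le2\pi\kappa K$. Since $\kappa$ is arbitrary, this contradicts $\mu>0$. □

### 8.2. Proof of Proposition 4.4

The first two steps are conditional moment arguments in the spirit of Bryc (1995). The third adapts the method of exchangeable pairs (Stein, 1986). Here $r_t^A=X_t-P_AX_t$, and $z_t^A=r_t^A/\|r_t^A\|$ for $t\notin A$.

*Step 1: conditional covariances.* For $s,t\notin A$, conditioning first on $\mathcal F_{A\cup s}$ gives

$$\mathbb E[z_s^Az_t^A\mid\mathcal F_A]=\langle z_s^A,z_t^A\rangle\,\mathbb E[(z_s^A)^2\mid\mathcal F_A].$$

The left side is symmetric in $s$ and $t$, and the inner product is non-zero for $t$ near $s$. So $s\mapsto\mathbb E[(z_s^A)^2|\mathcal F_A]\in L^1$ is locally constant on the connected set $T\setminus A$. Call its value $V_A$. By bilinearity,

$$\mathbb E[Y^2\mid\mathcal F_A]=V_A\|Y\|^2\qquad\text{for all }Y\in H\text{ orthogonal to }H_A.\tag{8.3}$$

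*Step 2: for fixed $A$, the family $\{(z_t^A)^2:t\notin A\}$ is uniformly integrable.* Fix orthonormal $Y_1,Y_2\in H$ orthogonal to $H_A$. For each $t$, their span contains a unit vector orthogonal to $X_t$. By (8.3),

$$V_{A\cup t}\le\mathbb E[Y_1^2+Y_2^2\mid\mathcal F_{A\cup t}],$$

so the family $\{V_{A\cup t}:t\notin A\}$ is uniformly integrable.

Fix distinct $t_0,t_1\notin A$. Choose $\rho\in(0,1)$ so close to $1$ that no unit vector has inner product greater than $\rho$ with both $z_{t_0}^A$ and $z_{t_1}^A$. By connectedness, each $t\notin A$ has a partner $t'\notin A$ such that $x=z_t^A$ and $y=z_{t'}^A$ satisfy $\langle x,y\rangle=\rho$. For every $M>0$,

$$x^2\mathbb 1_{\{|x|>M\}}\le C_\rho\Big[(y-\rho x)^2\mathbb 1_{\{|x|>\rho M/2\}}+(x-\rho y)^2\mathbb 1_{\{|y|>\rho M/2\}}\Big].\tag{8.4}$$

Since the right side is symmetric, it suffices to check this when $|x|\ge|y|$ and $|x|>M$. If $|y|\le\rho|x|/2$, then $|y-\rho x|\ge\rho|x|/2$. Otherwise $|y|>\rho M/2$ and $|x-\rho y|\ge(1-\rho)|x|$.

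By (8.3), the expectation of the bracket in (8.4) is at most

$$\mathbb E[V_{A\cup t}\mathbb 1_{\{|x|>\rho M/2\}}]+\mathbb E[V_{A\cup t'}\mathbb 1_{\{|y|>\rho M/2\}}].$$

Both events have probability at most $4/(\rho M)^2$. This bound therefore tends to $0$ as $M\to\infty$, uniformly in $t$.

*Step 3: rotational invariance.* Fix $s\in A$, and put $B=A\setminus\{s\}$ and $x=z_s^B$. For $t\notin A$, put $y=z_t^B$ and $u=z_t^A$. Then

$$y=\rho x+\varepsilon u,\qquad\text{where now }\rho=\langle x,y\rangle,\quad\varepsilon=\sqrt{1-\rho^2}>0.$$

The variable $u$ has conditional mean zero given $\mathcal F_A$. The variable $x-\rho y=\varepsilon(\varepsilon x-\rho u)$ has conditional mean zero given $\mathcal F_{B\cup t}$. For $Z\in H_B$ and $\theta\in\mathbb R$, these two facts give

$$\mathbb E\big[x\,e^{i(Z+\theta y)}\big]=\rho\,\mathbb E\Big[u\,e^{i(Z+\theta\rho x)}\,\frac{e^{i\theta\varepsilon u}-1}{\varepsilon}\Big].$$

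Let $t\to s$, so that $\rho\to1$ and $\varepsilon\to0$. Replacing the fraction by $i\theta u$ changes the right side by at most

$$\mathbb E\big[u^2\min(2|\theta|,\theta^2\varepsilon|u|)\big],$$

which tends to $0$ by Step 2. Since $\mathbb E[u^2|\mathcal F_A]=V_A$, we obtain

$$\mathbb E[x\,e^{iY}]=i\,\langle x,Y\rangle\,\mathbb E[V_Ae^{iY}]\qquad\text{for all }Y=Z+\theta x\in H_A.$$

As $s$ ranges over $A$, the vectors $z_s^{A\setminus\{s\}}$ form a basis of $H_A$. So this identity holds for every $x\in H_A$. The derivative of $Y\mapsto\mathbb E[e^{iY}]$ thus vanishes in all directions orthogonal to $Y$, and this function is constant on the spheres of $H_A$ when $|A|\ge2$.

Hence $\mathbb E[e^{iY}]$ depends only on $\|Y\|$ on the infinite-dimensional space $H$. By Theorem 2.1, it equals $\mathbb E[e^{-V\|Y\|^2/2}]$ for some $V\geq0$. Since $X_t$ has a density, $V>0$ almost surely. □

### 8.3. Proof of Theorem 5.4

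Lemma 5.1 covers quantile losses, and the proofs of Lemma 4.2 and Proposition 4.3 use the loss only through Lemma 4.1. It therefore suffices to prove Lemma 4.1 for kriging weights and the quantile loss, under (4.1) and Assumption 3.

Keep the notation $O,A_n,r,R_n,R,R',m_t,M_n$ of that proof. Equations (4.2) and (4.3) are unchanged. Below, $C$ denotes constants independent of $n$, $t$ and $\eta$.

Fix $n$, and let $t\to t_{n+1}$ within $O$. Let $\sigma$ and $\sigma'$ be the standard deviations of $R_n$ and $R'$. Let $g_n$ be the conditional density of $R_n/\sigma$ given $\mathcal F_{A_n}$. Let $\tilde g$ be that of $R'/\sigma'$ given $\mathcal F_{A_n\cup s}$, and let $L$ be its Lipschitz constant.

By Assumption 3, the density of $R_n$ is continuous and positive at $0$. As before, this implies $R,R'\to R_n$ in $L^2$.

The variable $\Delta=(R-R')/\sigma'$ is $\mathcal F_{A_n\cup s}$-measurable by (4.3). Thus

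$$\mathbb E[\psi(R)-\psi(R')\mid\mathcal F_{A_n\cup s}]=\int_{-\Delta}^0\tilde g=:\Delta\,w_t,$$

and (4.1) again gives

$$\mathbb E[w_t(r+m_t)\mid\mathcal F_{A_n}]=0.\tag{8.5}$$

An $L$-Lipschitz density is bounded by $\sqrt L$, so $|w_t-\tilde g(0)|\le\min(\sqrt L,L|\Delta|)$. This bound is bounded in $L^4$ and tends to $0$ in $L^1$, hence also in $L^2$. By tightness, $\mathbb E[\tilde g(0)]$ is uniformly bounded away from $0$. So (8.5) gives $|m_t|\le C$ for $t$ close to $t_{n+1}$. Let $m_n$ be a limit point of $m_t$.

For $\eta>0$, put $v_n=(2\eta)^{-1}\mathbb 1_{\{|R_n|<\eta\sigma\}}$. This is the $L^2$ limit of $(2\eta)^{-1}\mathbb 1_{\{|R'|<\eta\sigma'\}}$. The Lipschitz bounds therefore give

$$\limsup_{t\to t_{n+1}}\big\|w_t-\mathbb E[v_n|\mathcal F_{A_n\cup s}]\big\|\le C\eta,\qquad\big\|g_n(0)-\mathbb E[v_n|\mathcal F_{A_n}]\big\|\le C\eta.$$

Since $r$ is $\mathcal F_{A_n\cup s}$-measurable, the first bound and (8.5) yield

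$$\mathbb E\big|\mathbb E[v_n(r+m_n)\mid\mathcal F_{A_n}]\big|\le C\eta.$$

The variable $v_n$ is $\mathcal F_{A_{n+1}}$-measurable, so $r$ may be replaced here by $M_{n+1}$. With the second bound, we obtain

$$\mathbb E\big[g_n(0)\,|M_n+m_n|\big]\le C\eta+\frac{\mathbb E|M_{n+1}-M_n|}{2\eta}.$$

Let $n\to\infty$ and then $\eta\to0$. Since $1/g_n(0)$ is tight, $M_n+m_n\to0$ in probability. As before, $M_\infty$ is constant and $M_0=0$. □

## References

Akyol, E., Viswanatha, K., and Rose, K. (2012). On conditions for linearity of optimal estimation. *IEEE Transactions on Information Theory*, 58:3497–3508.

Barnes, L. P., Dytso, A., Liu, J., and Poor, H. V. (2023). $L^1$ estimation: on the optimality of linear estimators. arXiv:2309.09129.

Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54:41–48.

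Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

Bryc, W. (1995). *The Normal Distribution: Characterizations with Applications*. Lecture Notes in Statistics 100, Springer.

Dynkin, E. B. (1980). Markov processes and random fields. *Bulletin of the American Mathematical Society*, 3:975–999.

Eaton, M. L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20:272–276.

Föllmer, H., Wu, C.-T., and Yor, M. (2000). On weak Brownian motions of arbitrary order. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 36:447–487.

Hardin, C. D. (1982). On the linearity of regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61:293–302.

Kano, Y. (1994). Consistency property of elliptical probability density functions. *Journal of Multivariate Analysis*, 51:139–147.

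Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46:33–50.

Maume-Deschamps, V., Rullière, D., and Usseglio-Carleve, A. (2017). Quantile predictions for elliptical random fields. *Journal of Multivariate Analysis*, 159:1–17.

Maume-Deschamps, V., Rullière, D., and Usseglio-Carleve, A. (2018). Spatial expectile predictions for elliptical random fields. *Methodology and Computing in Applied Probability*, 20:643–671.

Newey, W. and Powell, J. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847.

Plucińska, A. (1983). On a stochastic process determined by the conditional expectation and the conditional variance. *Stochastics*, 10:115–129.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841.

Sherman, S. (1958). Non-mean-square error criteria. *IRE Transactions on Information Theory*, 4:125–126.

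Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Szabłowski, P. J. (1989). Can the first two conditional moments identify a mean square differentiable process? *Computers and Mathematics with Applications*, 18:329–348.

Vershik, A. M. (1964). Some characteristic properties of Gaussian stochastic processes. *Theory of Probability and Its Applications*, 9:353–356.
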